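\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\Prob}{\operatorname{\mathbb P}}
\newcommand{\ML}{\mathit{ML}}

\title{A Short Proof that the Urn Process\\ Approximates a Maximal Lottery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that random voters repeatedly compare the labels of two balls from an
urn and copy the better label onto the other ball, and that labels occasionally
mutate. Brandl and Brandt (Theor.\ Econ., 19(2), 2024) proved that a large urn
spends most rounds near a maximal lottery. We give a short and elementary proof
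of their theorem. A balance equation and the skew-symmetry of majority margins
show that two independent large urns in the stationary regime have nearly the
same composition, even if their sizes differ. No differential equation,
fixed-point theorem, or entropy estimate is involved. The proof also gives an
explicit sufficient urn size that does not depend on the voters' preferences
once the mutation rate is fixed.
\end{abstract}

\section{Introduction}\label{sec:intro}

Majorities can cycle, so that every alternative loses to some other alternative.
Randomization offers a way out: there is always a lottery that no alternative
beats in expectation. \citet{Fishburn} proposed these \emph{maximal lotteries}
as a voting rule. \citet{BB} discovered that a group can approximate one without
collecting any rankings. The group keeps an urn whose balls are labeled with
alternatives. In most rounds, a random voter inspects two random balls and gives
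both the label she prefers. In the remaining rounds, one ball receives a random
label. If these mutations are rare and the urn is large, the composition of the
urn is close to a fixed maximal lottery in almost all rounds.

The original proof passes through a deterministic process with a continuum of
balls. It finds a rest point by Brouwer's theorem and uses relative entropy to
show that all trajectories converge to it uniformly. A result of Kurtz and
Gr\"onwall's inequality then show that the urn follows these trajectories on
bounded time intervals. Finally, a strong law for dependent variables joins the
intervals together.

In this paper, we replace all of these steps by two short computations with the
stationary distribution. The first starts from the fact that the number of balls
with a given label crosses each level equally often in both directions. The
second applies the resulting inequality to two independent urns and adds up. The
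preferences cancel, and what remains says that the two urns are close to each
other. For urns of the same size, this means that the stationary distribution is
concentrated. For urns of different sizes, it means that the point of
concentration converges. The limit therefore does not have to be constructed in
advance.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:result} states
the theorem and explains the idea of the proof. Section~\ref{sec:tie} solves a
special case exactly, and Section~\ref{sec:discussion} discusses earlier work
and the ideas we take from it. The complete proof is in the Appendix.

\section{The Model}\label{sec:model}

We use the model of \citet{BB}. The alternatives are $[d]=\{1,\dots,d\}$, and
$\Delta$ is the set of probability vectors on $[d]$, called lotteries. We write
$|x|=\sum_i|x_i|$ for $x\in\mathbb R^d$ and $e_i$ for the $i$th unit vector. An
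inequality between a vector and a number is meant to hold in every coordinate.

A preference profile $R$ assigns an asymmetric relation on $[d]$ to each of
finitely many voters. It is fixed throughout. Let $M(i,j)$ be the share of
voters who prefer $i$ to $j$, and let $\tilde M=M-M^\intercal$. All we use about
$M$ is that
\begin{equation}\label{eq:M}
  M(i,j)\ge0,\qquad M(i,i)=0,\qquad M(i,j)+M(j,i)\le1 .
\end{equation}

\subsection{Maximal Lotteries}

The set of maximal lotteries is $\ML(R)=\{p\in\Delta\colon\tilde Mp\le0\}$. It
may have more than one element. That it is non-empty is usually deduced from the
minimax theorem; here it comes out of the proof.

\subsection{Markov Chains}

An irreducible and aperiodic Markov chain $(X(n))_{n\ge0}$ on a finite set has a
unique stationary distribution $\pi$. We use two textbook facts about such
chains \citep[Chapter~4]{LPW}.
\begin{itemize}
\item \emph{Ergodic theorem.} For every initial state and every set of states
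  $A$, almost surely $\frac1n|\{k\le n\colon X(k)\in A\}|\to\pi(A)$.
\item \emph{Convergence theorem.} There are $K\ge1$ and $\alpha\in(0,1)$ with
  $|\Prob(X(n)\in A)-\pi(A)|\le K\alpha^n$ for all initial states, all $A$, and
  all $n$.
\end{itemize}

\subsection{The Urn Process}

An urn with $N$ balls is described by the shares of the labels, that is, by a
point of $\Delta^{(N)}=\{p\in\Delta\colon Np\in\mathbb Z^d\}$. Let $r\in(0,1]$
be the mutation rate. With probability $1-r$, two labels are sampled with
replacement and compared by a random voter, and one ball changes from the losing
to the winning label. With probability $r$, a random ball gets a uniformly
random label. Formally, for $i\ne j$, the urn moves from $p$ to
$p+(e_i-e_j)/N$ with probability
\begin{equation}\label{eq:P}
  2(1-r)\,p_ip_jM(i,j)+\frac rd\,p_j ,
\end{equation}
and otherwise it stays at $p$.\footnote{If undecided voters toss a fair coin,
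$M$ is replaced by another matrix that satisfies \eqref{eq:M} and has the same
$\tilde M$. This convention is therefore covered as well.}
Let $X^{(N,r)}(n,p_0)$ be the state after $n$ rounds when starting from $p_0$.
Mutations can lead from any state to any other, and the urn stays put with
probability at least $r/d$. So the chain is irreducible and aperiodic. We denote
its stationary distribution by $\pi^{(N,r)}$.

\section{The Result}\label{sec:result}

The statement to be proved is Theorem~1 of \citet{BB}. Informally:
\begin{quote}
\emph{Each sufficiently small mutation rate comes with one maximal lottery near
which all sufficiently large urns spend most of their time.}
\end{quote}

\begin{theorem}[Brandl and Brandt]\label{thm:main}
For all $\delta,\tau>0$, there is $r_0>0$ with the following property. For each
$r\in(0,r_0]$, one can find $p^*\in\ML(R)$ and $N_0\in\mathbb N$ such that,
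whenever $N\ge N_0$ and $p_0\in\Delta^{(N)}$,
\begin{equation}\label{eq:first}
  \lim_{n\to\infty}\frac1n\Bigl|\Bigl\{k\le n\colon
  \bigl|X^{(N,r)}(k,p_0)-p^*\bigr|\le\delta\Bigr\}\Bigr|\ge1-\tau
  \qquad\text{almost surely,}
\end{equation}
and, for some $C>0$ and all integers $n\ge0$,
\begin{equation}\label{eq:second}
  \Prob\Bigl(\bigl|X^{(N,r)}(n,p_0)-p^*\bigr|\le\delta\Bigr)
  \ge1-\tau-e^{-\lfloor Cn\rfloor}.
\end{equation}
\end{theorem}

As in the original, $C$ depends on the chain.\footnote{Dependence on $N$ is
unavoidable, since one round moves the state by at most $2/N$. Our $C$ does not
depend on $p_0$.} We derive the theorem from the following estimate.

\begin{proposition}\label{prop:main}
For every $r\in(0,\frac12]$, there is a lottery $p^{(r)}$ with
$\tilde Mp^{(r)}\le r$ such that, for all $N\ge4d/r$ and $X\sim\pi^{(N,r)}$,
\[
  \E\bigl|X-p^{(r)}\bigr|^2\le\frac{25d^2}{rN}.
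\]
\end{proposition}

Here is the idea, with corrections of order $1/N$ suppressed. Mutations create
label $i$ at the constant rate $r/d$. All other effects together remove it at
the net per capita rate $r-2(1-r)(\tilde Mp)_i$. In the stationary regime, per
capita gains cannot exceed per capita losses on average, and so
\[
  \frac rd\,\E\frac1{X_i}\le r-2(1-r)(\tilde M\E X)_i .
\]
Let $Y$ be the state of a second, independent urn. Weight the inequalities for
$X$ by $\E Y_i$ and those for $Y$ by $\E X_i$, and add them all. Since
$\tilde M$ is skew-symmetric, this leaves
\[
  \E\sum_{i=1}^d\Bigl(\frac{Y_i}{X_i}+\frac{X_i}{Y_i}\Bigr)\le2d .
\]
Each summand is at least $2$, with equality only if $X_i=Y_i$. So the two urns
must agree. In the actual proof, every share is shifted by $1/N$, which also
takes care of states in which a label is absent.

The proof gives two further pieces of information.

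\begin{remark}[Urn size]
For $\delta,\tau\le1$, Theorem~\ref{thm:main} holds with
$N_0=\lceil100d^2/(r\delta^2\tau)\rceil$. The profile enters this bound only
through the requirement $r\le r_0$. In particular, the distance from a
stationary urn to $\ML(R)$ tends to $0$ in probability whenever $r\to0$ and
$rN\to\infty$.
\end{remark}

\begin{remark}[Finitely many rounds]\label{rem:finite}
For $r$ and $N$ as in Proposition~\ref{prop:main}, every initial state $p_0$,
and every $n\ge1$,
\[
  \frac1n\sum_{k=0}^{n-1}\E\bigl|X^{(N,r)}(k,p_0)-p^{(r)}\bigr|^2
  \le\frac{25d^2}{rN}+\frac{4dN(1+\log N)}{rn}.
\]
This is not needed for the theorem. It is verified at the end of the Appendix.
\end{remark}

\section{The Case of a Tie}\label{sec:tie}

Let $d=2$ and $M(1,2)=M(2,1)=\frac12$. Every lottery is maximal, so being close
to $\ML(R)$ is no restriction. Theorem~\ref{thm:main} still has content, because
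it requires closeness to a single $p^*$. By symmetry, the stationary mean is
$(\frac12,\frac12)$ for every $N$, and hence $p^{(r)}=(\frac12,\frac12)$.

The difference $z=p_1-p_2$ moves in steps of size $2/N$. By \eqref{eq:P}, the
probabilities of an upward and a downward step have difference $-rz/2$ and sum
$(1-(1-r)z^2)/2$. The expected change of $z^2$ in one round is therefore
\[
  \frac{4z}N\cdot\frac{-rz}2+\frac4{N^2}\cdot\frac{1-(1-r)z^2}2
  =\frac2{N^2}\bigl(1-(rN+1-r)z^2\bigr).
\]
This has mean zero under $\pi^{(N,r)}$. Since $|p-p^{(r)}|=|z|$, we get
\[
  \E\bigl|X-p^{(r)}\bigr|^2=\frac1{rN+1-r}.
\]
Thus the order $1/(rN)$ in Proposition~\ref{prop:main} cannot be improved in
general.

\section{Discussion}\label{sec:discussion}

We are not aware of an earlier proof of Theorem~\ref{thm:main} other than the
original one. Parts of that proof can be delegated to general approximation
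theorems, so we compare with these as well (see Table~\ref{tab:comparison}).

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{llll}
\toprule
 & Limit point & Differential equation & Link to the finite urn\\
\midrule
\citet{BB} & Brouwer's theorem & global stability & path approximation\\
via \citet{BW} & needed as input & global stability & path approximation\\
via \citet{Ying} & needed as input & also local exp.\ stability & Stein's method\\
\midrule
This paper & limit of the means & not used & balance equation\\
\bottomrule
\end{tabular}
\caption{What different routes to Theorem~\ref{thm:main} require.}
\label{tab:comparison}
\end{table}

\subsection{Urn Processes}

\textbf{\citet{BB}} is the closest work, and several of our ingredients appear
there. They point out that concentration of the stationary distribution would
imply the theorem. For profiles with a Condorcet winner, they prove this
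concentration directly from the balance equation \eqref{eq:balance} for the
winning label. Moreover, they show that the rest point of their deterministic
process is unique by pairing two rest points and using skew-symmetry. Our
contribution is to observe that a weighted sum of balance equations gives a
useful inequality for every label and every profile, and that the pairing can
then be applied to the random urns themselves. The uniqueness calculation then
also yields existence of the limit and concentration around it. The concluding
compactness argument and the use of the convergence theorem are the same as
theirs. Their analysis additionally establishes convergence of the deterministic
process, a separate result that we neither need nor reprove.

\textbf{\citet{LL}} analyze growing urns without mutation by means of harmonic
sums, which serve as a discrete logarithm and are weighted by the maximal
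lottery. Our weights $N/k$ in Lemma~\ref{lem:one} are, up to scaling, the
increments of this discrete logarithm.

\subsection{Evolutionary Game Theory}

\textbf{\citet{BW}} relate the long-run behavior of large populations to the
attractors of a differential equation. \textbf{\citet{Ying}} works directly with
stationary distributions and obtains a mean square error of order $1/N$ when
that equation is globally asymptotically stable and locally exponentially
stable. With either approach, the rest point and its stability have to be
supplied before the general theorem can be applied.

Averaging per capita growth rates is a classical technique for replicator
equations \citep[see][]{HS}. The expression $s/t+t/s-2$ in Lemma~\ref{lem:two}
governs the decay of relative entropy for deterministic dynamics with mutation,
both in \citet{BB} and in \citet{ASI}. Comparing two approximate solutions to
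obtain a Cauchy sequence is familiar from the theory of monotone operators
\citep[see][]{Brezis}.

\appendix
\section*{APPENDIX: Proofs}

Appendix~\ref{app:one} proves an inequality for one stationary urn.
Appendix~\ref{app:two} applies it to two urns and deduces
Proposition~\ref{prop:main}. Appendix~\ref{app:process} deduces
Theorem~\ref{thm:main}.

For fixed $r$, define the affine map $g\colon\Delta\to\mathbb R^d$ by
\[
  g_i(p)=r-2(1-r)(\tilde Mp)_i .
\]
Because $\tilde M$ is skew-symmetric with entries in $[-1,1]$, all
$p,q\in\Delta$ satisfy
\begin{equation}\label{eq:g}
  q^\intercal g(p)+p^\intercal g(q)=2r\qquad\text{and}\qquad g(p)\le2 .
\end{equation}

\section{Properties of a Single Urn}\label{app:one}

We write $\E(Z;B)$ for the expectation of $Z$ times the indicator of the
event~$B$.

\begin{lemma}\label{lem:one}
Let $\frac1N\le h\le\frac r{4d}$ and $X\sim\pi^{(N,r)}$. Then, for every
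$i\in[d]$,
\[
  \Bigl(\frac rd-2h\Bigr)\E\frac1{X_i+h}\le g_i(\E X).
\]
\end{lemma}

\begin{proof}
Summing \eqref{eq:P} over the other label shows that, in state $p$, label $i$
gains a ball with probability $u(p)=a(p)p_i+\frac rd$ and loses a ball with
probability $b(p)p_i$, where
\[
  a(p)=2(1-r)(Mp)_i-\frac rd,\qquad
  b(p)=2(1-r)(M^\intercal p)_i+r-\frac rd .
\]
Note that $a\le2$, $b\ge0$, and $b-a=g_i$.

A stationary chain enters a set of states with the same probability with which
it leaves it. For the set $\{p\colon p_i\ge k/N\}$ with $k\in\{1,\dots,N\}$,
this reads
\begin{equation}\label{eq:balance}
  \E\Bigl(u(X);\,X_i=\frac{k-1}N\Bigr)=\E\Bigl(b(X)X_i;\,X_i=\frac kN\Bigr).
\end{equation}
Divide by $k/N$, which equals $X_i+\frac1N$ on the left and $X_i$ on the right,
and sum over $k$. Since $u(p)=0$ if $p_i=1$, we obtain
\begin{equation}\label{eq:summed}
  \E\frac{u(X)}{X_i+1/N}=\E\bigl(b(X);\,X_i>0\bigr)\le\E b(X).
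\end{equation}
On the other hand, $a\le2$ and the bounds on $h$ give, for every state $p$,
\[
  \frac{u(p)}{p_i+1/N}=a(p)+\frac{r/d-a(p)/N}{p_i+1/N}
  \ge a(p)+\frac{r/d-2h}{p_i+h}.
\]
Insert this into \eqref{eq:summed} and use $\E(b(X)-a(X))=\E g_i(X)=g_i(\E X)$.
\end{proof}

\section{Properties of Two Independent Urns}\label{app:two}

The two urns have the same mutation rate but may differ in size.

\begin{lemma}\label{lem:two}
Let $N'\ge N\ge4d/r$, and let $X\sim\pi^{(N,r)}$ and $Y\sim\pi^{(N',r)}$ be
independent. Then
\[
  \E|X-Y|^2\le\frac{25d^2}{rN}.
\]
\end{lemma}

\begin{proof}
Put $h=\frac1N$ and $c=\frac rd-2h$, so that $c\ge\frac r{2d}$ and
$dh\le\frac14$. Let $x=\E X$ and $y=\E Y$. Lemma~\ref{lem:one} applies to both
urns with this $h$. Multiply the inequality for $X$ by $y_i+h$ and the one for
$Y$ by $x_i+h$, add them, and sum over $i$. By independence and \eqref{eq:g},
\begin{equation}\label{eq:pair}
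\begin{aligned}
  c\,\E\sum_i\Bigl(\frac{Y_i+h}{X_i+h}+\frac{X_i+h}{Y_i+h}\Bigr)
  &\le y^\intercal g(x)+x^\intercal g(y)+h\sum_i\bigl(g_i(x)+g_i(y)\bigr)\\
  &\le2r+4dh .
\end{aligned}
\end{equation}
Subtract $2dc=2r-4dh$ from both sides. As
$\frac st+\frac ts-2=\frac{(s-t)^2}{st}$, the result is
\[
  c\,\E S\le8dh,\qquad\text{where}\quad
  S=\sum_i\frac{(X_i-Y_i)^2}{(X_i+h)(Y_i+h)} .
\]
By the Cauchy--Schwarz inequality,
\[
  |X-Y|^2\le S\sum_i(X_i+h)(Y_i+h)\le(1+dh)^2S\le\frac{25}{16}S .
\]
Hence $\E|X-Y|^2\le\frac{25}{16}\cdot\frac{2d}r\cdot8dh=\frac{25d^2}{rN}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $m_N\in\Delta$ be the mean of $\pi^{(N,r)}$. For $N'\ge N\ge4d/r$ and $X,Y$
as in Lemma~\ref{lem:two}, Jensen's inequality for the convex function
$|\cdot|^2$ gives
\[
  |m_N-m_{N'}|^2\le\E|X-m_{N'}|^2\le\E|X-Y|^2\le\frac{25d^2}{rN}.
\]
So $(m_N)$ is a Cauchy sequence. Call its limit $p^{(r)}\in\Delta$. Letting
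$N'\to\infty$ in the second term yields the claimed estimate.
Lemma~\ref{lem:one} implies $g(m_N)\ge0$ for $N\ge4d/r$. Thus $g(p^{(r)})\ge0$,
which means that $\tilde Mp^{(r)}\le\frac r{2(1-r)}\le r$.
\end{proof}

\section{Properties of the Urn Process}\label{app:process}

It remains to pass from $p^{(r)}$ to a maximal lottery and from the stationary
distribution to an arbitrary initial state.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There is $r_0\in(0,\frac12]$ such that every lottery $p$ with
$\tilde Mp\le r_0$ is within $\delta/2$ of some maximal lottery. Otherwise,
there would be lotteries $q^2,q^3,\dots$ with $\tilde Mq^k\le1/k$, none of them
within $\delta/2$ of a maximal lottery. But a subsequence converges by
compactness, and its limit is maximal, a contradiction.

Let $r\in(0,r_0]$. Take $p^{(r)}$ from Proposition~\ref{prop:main}, choose
$p^*\in\ML(R)$ with $|p^{(r)}-p^*|\le\delta/2$, and set
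\[
  N_0=\Bigl\lceil\max\Bigl\{\frac{4d}r,\ \frac{100d^2}{r\delta^2\tau}\Bigr\}\Bigr\rceil .
\]
Let $N\ge N_0$, $X\sim\pi^{(N,r)}$, and
$A=\{p\in\Delta^{(N)}\colon|p-p^*|\le\delta\}$. By Markov's inequality,
\[
  1-\pi^{(N,r)}(A)\le\Prob\Bigl(\bigl|X-p^{(r)}\bigr|>\frac\delta2\Bigr)
  \le\frac4{\delta^2}\cdot\frac{25d^2}{rN}\le\tau .
\]
The ergodic theorem now gives \eqref{eq:first}.

For \eqref{eq:second}, take $K$ and $\alpha$ from the convergence theorem,
choose $L\in\mathbb N$ with $K\alpha^L\le1/e$, and put $C=1/L$. Let
$k=\lfloor Cn\rfloor$. If $k=0$, the right-hand side of \eqref{eq:second} is
negative. If $k\ge1$, then $K\alpha^n\le(K\alpha^L)^k\le e^{-k}$, and so
\[
  \Prob\bigl(X^{(N,r)}(n,p_0)\in A\bigr)\ge\pi^{(N,r)}(A)-K\alpha^n
  \ge1-\tau-e^{-k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:finite}]
Let $X=X^{(N,r)}(T,p_0)$, where $T$ is uniform on $\{0,\dots,n-1\}$ and
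independent of the process. In $n$ rounds, the number of entries into a set
exceeds the number of exits by at most one. So the left-hand side of
\eqref{eq:balance} now exceeds the right-hand side by at most $1/n$.
Consequently, Lemma~\ref{lem:one} holds for $X$ with
$\eta=\frac Nn\sum_{k=1}^N\frac1k\le\frac{N(1+\log N)}n$ added on the right.
Repeat the proof of Lemma~\ref{lem:two} with this $X$ and an independent
$Y\sim\pi^{(N',r)}$. The bound in \eqref{eq:pair} grows by
$(1+dh)\eta\le\frac54\eta$, so the final bound grows by at most
$\frac{25}{16}\cdot\frac{2d}r\cdot\frac54\eta\le\frac{4d\eta}r$. Now use
$\E|X-m_{N'}|^2\le\E|X-Y|^2$ and let $N'\to\infty$.
\end{proof}

\end{document}
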